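# Verifying a Matroid Basis with Doubly Logarithmically Many Clean Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-oracle model, an algorithm has a free *dirty* independence oracle but must certify its output with calls to an expensive *clean* one. A basis of a matroid of rank $r$ on $n$ elements can always be certified with $n-r+1$ calls, and some matroids need that many. We ask whether any matroid needs fewer. We show that no linear or algebraic matroid does. Among all matroids, however, the smallest possible number of calls is $\Theta(n/r+\log\log(n-r+2))$, for every $1\le r<n$. In particular, some matroids of rank $n/2$ have a basis certified by $O(\log\log n)$ independence queries. As a consequence, a dirty oracle can be doubly exponentially more useful than a predicted basis.

## 1 Introduction

Eberle, Hommelsheim, Lindermayr, Liu, Megow and Schlöter [6] introduced a two-oracle model for matroids. An algorithm must find a basis of a matroid $\mathcal M$ of rank $r$ on $n$ elements, and it pays for each call to the *clean* independence oracle of $\mathcal M$. It may call the oracle of a *dirty* matroid $\mathcal M_d$ for free. The clean answers alone must prove that the output is a basis.

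If $\mathcal M_d=\mathcal M$, then $n-r+1$ clean calls suffice: compute a dirty basis $B$, and query $B$ and all sets $B+e$ with $e\notin B$. For every rank, Eberle et al. give a partition matroid on which this is optimal [6, Lemma A.1]. Their basis algorithms take only a single basis from the dirty oracle [6, Section 1.4].

A free oracle reveals the whole dirty matroid, so an algorithm could tailor its proof to that matroid. This raises the following question.

> *Is there any matroid in which fewer than $n-r+1$ independence queries certify a basis? If so, how few can suffice?*

One may expect that there is none. Only the answer "dependent" bounds the rank from above, and each such answer seems to account for at most one of the $n-r$ elements outside a basis. This intuition is right for linear and algebraic matroids. In general it is wrong by two exponentials.

### 1.1 Our results

Let $c(\mathcal M)$ be the least number of independence queries that certify a basis of $\mathcal M$. Throughout, $1\le r<n$.

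1. **Algebraic matroids:** Every algebraic matroid, and hence every linear matroid, has $c(\mathcal M)=n-r+1$ (Theorem 2.1).

2. **Short certificates:** For all $n$ and $r$, some matroid has $c(\mathcal M)=O(n/r+\log\log(n-r+2))$ (Theorem 3.1).

3. **Matching lower bound:** Every matroid has $c(\mathcal M)=\Omega(n/r+\log\log(n-r+2))$ (Theorem A.1).

The second item is our main result. We know of no earlier example with $c(\mathcal M)<n-r+1$. The result can also be read without oracles: some matroid of rank $n/2$ has $O(\log\log n)$ circuits such that every freer matroid keeping them dependent has the same rank. In an algebraic matroid, this takes $n/2$ circuits.

4. **A dirty oracle versus a dirty basis:** A two-oracle algorithm can use exactly $c(\mathcal M)$ clean calls whenever $\mathcal M_d=\mathcal M$. On a class of matroids where this is $O(\log\log(n-r))$, every deterministic algorithm that receives only a dirty basis needs $n-r+1$ clean calls in the worst case (Section 4).

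### 1.2 Further related work

**Oracles and verification.** The closest work is [6]. Bai and Coester [1] studied clean and dirty oracles for sorting. Diwan et al. [5] compute cheapest certificates for a minimum-weight basis when the matroid is known and queries reveal weights. Banihashem et al. [2] charge an independence query by its size. Geelen and Whittle [10] bound the number of rank queries that certify non-representability over a prime field.

**Circuits that force the rank.** A sequence of $m$ circuits, none contained in the union of its predecessors, forces nullity at least $m$. This bound is central to the study of maximal matroids with prescribed circuits [3, 11], and it gains one unit per circuit. Dependencies among circuits are studied through derived matroids [9]. Shin [14, Example 4.24] shows that three circuits generate all circuits of the Vámos matroid, which has nullity four, under an analogue of Gaussian elimination. Those elimination steps consult the matroid itself, so they do not give a query bound.

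**Tools.** We use Krull's height theorem, Edmonds' construction of matroids from submodular functions [7], and cover-free families [12]. Our basic inequality is a higher-dimensional form of the fact that coplanar lines meet, which also lies behind the non-representability of the Vámos matroid. Csirmaz [4] chains submodular inequalities to force large values in the different setting of secret sharing.

### 1.3 Preliminaries

**Matroids.** We follow [13]. Logarithms have base 2. The *nullity* of a set $X$ is $\nu(X)=|X|-\operatorname{rk}(X)$. It is monotone and supermodular, and

$$\nu(X)\le |X\setminus I|\quad\text{for every independent set } I. \tag{1}$$

**Certificates.** Two matroids on $E$ *agree on* $\mathcal Q\subseteq 2^E$ if the same members of $\mathcal Q$ are independent in both. The family $\mathcal Q$ is a *certificate* for $\mathcal M$ if some set is a basis of every matroid that agrees with $\mathcal M$ on $\mathcal Q$. This formalizes the requirement in [6, Section 1.3]. The minimum size of a certificate is $c(\mathcal M)$.

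**Matroids from supermodular functions.** Let $E$ be a disjoint union of possibly empty *blocks*, indexed by a finite set $\Lambda$. For $S\subseteq\Lambda$, let $\widehat S$ be the union of the blocks indexed by $S$. We use the following form of Edmonds' construction.

**Lemma 1.1.** *Let $f:2^\Lambda\to\mathbb Z_{\ge0}$ be supermodular with $f(S)\le|\widehat S|$ for all $S$. There is a matroid $\mathcal M_f$ on $E$, of nullity $\max f$, in which $I$ is independent if and only if*

$$f(S)\le|\widehat S\setminus I|\quad\text{for all }S\subseteq\Lambda. \tag{2}$$

*In particular, $\widehat S$ is dependent whenever $f(S)\ge1$.*

*Proof.* Put $\nu_f(X)=\max_S\big(f(S)-|\widehat S\setminus X|\big)$. Then $\nu_f(\emptyset)=0$, and adding an element raises $\nu_f$ by $0$ or $1$. Counting element by element gives

$$|\widehat{S\cup S'}\setminus(X\cup X')|+|\widehat{S\cap S'}\setminus(X\cap X')|\le|\widehat S\setminus X|+|\widehat{S'}\setminus X'|,$$

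so $\nu_f$ is supermodular. Hence $|X|-\nu_f(X)$ is a matroid rank function, and the claims follow. ∎

### 1.4 Discussion of the model

**What is counted.** As in the main setting of [6], we count only clean calls. We do not claim that short certificates can be found efficiently, and the absolute constants in Theorem 3.1 are very large.

**Relation to the error measure.** The savings cannot be expressed through the addition and removal errors of [6]. If the clean matroid is uniform and has the same rank as $\mathcal M_d$, both errors vanish, yet Theorem 2.1 demands $n-r+1$ calls. Our results are therefore consistent with the worst-case bounds in [6].

### 1.5 Organization of the paper

Section 2 treats algebraic matroids. Section 3 constructs the short certificates, and Section 4 applies them to two-oracle algorithms. Appendix A proves the matching lower bound. Appendix B proves a combinatorial lemma used in Section 3.

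## 2 Warm-up: algebraic matroids

Let $\mathbb F$ be a field and $\mathfrak p$ a prime ideal of $\mathbb F[x_e:e\in E]$. The sets $I$ with $\mathfrak p\cap\mathbb F[x_e:e\in I]=\{0\}$ are the independent sets of a matroid $\mathcal M(\mathfrak p)$, whose nullity is the height of $\mathfrak p$. These are the algebraic matroids. They include all matroids representable over a field [13, Section 6.7].

Krull's height theorem states that, in a Noetherian ring, a prime ideal minimal over an ideal with $m$ generators has height at most $m$ [8, Theorem 10.2].

**Theorem 2.1.** *Every algebraic matroid satisfies $c(\mathcal M)=n-r+1$.*

*Proof.* The upper bound holds for all matroids. Let $\mathcal Q$ be a certificate for $\mathcal M(\mathfrak p)$, with dependent members $D_1,\dots,D_m$. Choose nonzero polynomials $p_i\in\mathfrak p\cap\mathbb F[x_e:e\in D_i]$ and a prime $\mathfrak q\subseteq\mathfrak p$ minimal over $(p_1,\dots,p_m)$.

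Each $D_i$ is dependent in $\mathcal M(\mathfrak q)$, and each independent set of $\mathcal M(\mathfrak p)$ is independent in $\mathcal M(\mathfrak q)$. So the two matroids agree on $\mathcal Q$ and therefore have the same rank. Krull's theorem gives $n-r\le m$.

Finally, $\mathcal Q$ has an independent member, since otherwise the matroid of rank zero would agree with $\mathcal M$ on $\mathcal Q$. ∎

## 3 Constructing short certificates

**Theorem 3.1.** *For all $1\le r<n$, there is a matroid of rank $r$ on $n$ elements with $c(\mathcal M)=O(n/r+\log\log(n-r+2))$.*

Most of the work lies in the following statement.

**Proposition 3.2.** *There is an absolute constant $C_0$ such that, for every even $H\ge4$, there are a matroid $\mathcal M_0$ on a set $E_0$ with $|E_0|\le C_02^H$, a set $N\subseteq E_0$ with $|N|=2^{H-1}$, and a family $\mathcal Q_0$ with these properties:*

- *$|\mathcal Q_0|=O(\log H)$, and only $O(1)$ members of $\mathcal Q_0$ meet $N$.*
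- *$E_0\setminus N$ spans $N$ in every matroid that agrees with $\mathcal M_0$ on $\mathcal Q_0$.*

The idea is to double nullity repeatedly. Take twelve sets of nullity at least $k$, in two groups of six. If suitable overlaps are independent, the union of each group has nullity at least $6k$. If the union of all twelve has nullity at most $10k$, then the two group unions intersect in a set of nullity at least $2k$. The verifier learns this without querying the intersection.

We repeat this step for $H$ rounds, starting from $O(\log H)$ dependent sets. There are two difficulties. The upper bounds for all rounds must come from very few queries, and some matroid must satisfy all the constraints at once. Private *tokens* solve the first problem, and a constant number of *tags* solve the second.

### 3.1 A network with private tokens

A *network* of depth $H$ over a finite set $\Omega$ of *tokens* consists of *wires* in layers $0,\dots,H$. Each wire $u$ carries a set $X_u\subseteq\Omega$. A wire $w$ in layer $t\ge1$ is called a *gate*. It has inputs $w_1,\dots,w_4$ in layer $t-1$, not necessarily distinct, and

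$$X_w=(X_{w_1}\cup X_{w_2})\cap(X_{w_3}\cup X_{w_4}).$$

Put $w_0=w$ and $Y_w=\bigcup_{i=0}^4X_{w_i}$. Given a coloring $\chi$ of the wires, the *type* of $w$ is $(\chi(w_0),\dots,\chi(w_4))$.

**Lemma 3.3.** *There is an absolute constant $C$ such that, for every even $H\ge4$, there is a network of depth $H$ with a coloring $\chi$ by $\mathbb Z_C$ satisfying the following.*

- **(N1)** *Layer $0$ has $O(\log H)$ wires, and layer $t$ has $O(H-t+1)$ wires.*
- **(N2)** *Every gate $w$ has a token $\tau_w\in\bigcap_{i=0}^4X_{w_i}$ that lies in $Y_{w'}$ for no other gate $w'$ of the same type.*
- **(N3)** *Let $\kappa=(\kappa_0,\dots,\kappa_4)$ be the type of some gate, and let $u$ be a wire of color $\kappa_i$. If $u\ne w_i$ for all gates $w$ of type $\kappa$, then some token of $X_u$ lies in $Y_w$ for no gate $w$ of type $\kappa$.*
- **(N4)** *There are a gate $w^*$ in layer $H$ and a token $\pi\in X_{w^*_1}$ such that only three wires of layer $0$ carry $\pi$.*

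The proof is in Appendix B. Fix such a network.

### 3.2 Points, gadgets and tags

We replace each wire by a constant number of copies, placed on a grid.

**The grid.** Let $\mathcal T=\mathbb Z_C^5$ and $\Gamma=\mathbb Z_C\times\mathbb Z_3^{\mathcal T\times\{1,\dots,12\}}$. Write $\bar x\in\mathbb Z_C$ for the first component of $x\in\Gamma$. For $\kappa\in\mathcal T$ and $1\le i\le12$, define the *offset*

$$s_{\kappa,i}=\big(\kappa_{\lceil i/3\rceil}-\kappa_0,\ \mathbf e_{\kappa,i}\big),$$

where $\mathbf e_{\kappa,i}$ is a unit vector. Let $\Xi$ consist of $0$ and all offsets. The sum of two members of $\Xi$ determines them up to order. Hence

$$|(x+\Xi)\cap(x'+\Xi)|\le1\quad\text{for }x\ne x'. \tag{3}$$

**Points and gadgets.** A *point* is a triple $P=(u,x,y)$, where $u$ is a wire and $x,y\in\Gamma$ satisfy $\bar x+\bar y=\chi(u)$. It has *row* $x$, *column* $y$ and *position* $(x,y)$. If $u$ is in layer $t$, put $k_P=2^t$.

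Call $L_1=\{1,\dots,6\}$ and $L_2=\{7,\dots,12\}$ the *halves*. Each point $Z=(w,x,y)$, where $w$ is a gate of type $\kappa$, is the *output* of a *gadget* $g$. The gadget consists of $Z$ and twelve further points

$$A_i=\begin{cases}(w_{\lceil i/3\rceil},\ x,\ y+s_{\kappa,i})&\text{if }i\in L_1,\\(w_{\lceil i/3\rceil},\ x+s_{\kappa,i},\ y)&\text{if }i\in L_2.\end{cases}$$

Put $k_g=k_Z/2$. The *class* $K=(\kappa,x,y)$ consists of all gadgets whose gate has type $\kappa$ and whose output has position $(x,y)$. We consider only nonempty classes. There are $O(1)$ of them, and (N1) gives

$$\sum_Pk_P+\sum_gk_g=O(2^H). \tag{4}$$

**Tags.** For each class $K=(\kappa,x,y)$ we introduce the following *tags*, each with forbidden rows and columns. Here $1\le|J|\le3$.

| Tag | Forbidden rows | Forbidden columns |
|---|---|---|
| $\alpha_K$ | $x$ | $y$ |
| $\beta_K$ | none | $y$, and $y+s_{\kappa,i}$ for $i\in L_1$ |
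| $\gamma_K$ | $x$, and $x+s_{\kappa,i}$ for $i\in L_2$ | none |
| $\theta_{K,J}$ for $J\subseteq L_1$ | none | $y+s_{\kappa,i}$ for $i\in J$ |
| $\theta_{K,J}$ for $J\subseteq L_2$ | $x+s_{\kappa,i}$ for $i\in J$ | none |

Let $\Lambda$ be the set of all tokens and tags. In set expressions, a point $(u,x,y)$ stands for the subset of $\Lambda$ consisting of $X_u$ and all tags that forbid neither row $x$ nor column $y$. Sums over points still range over triples.

For a gadget $g$, write

$$A_J=\bigcup_{i\in J}A_i,\qquad \Pi_g=A_{L_1}\cup A_{L_2},\qquad \Delta_g(e)=\{i:e\notin A_i\}\quad(e\in\Lambda).$$

Put $\Theta_K=\{\alpha_K,\beta_K,\gamma_K\}$. Two facts follow directly from the table:

- A point avoids $\Theta_K$ if and only if it has one of the thirteen positions used by the gadgets of $K$.
- If $g\in K$, then $\Delta_g(\theta_{K,J})=J$.

**Lemma 3.4.** *In every gadget, $Z=A_{L_1}\cap A_{L_2}$. Moreover, each $e\in\Lambda$ lies in either none or at least three of the six points of each half.*

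*Proof.* For tokens, this follows from the gate equation and the fact that each input of the gate is used three times.

Let $e$ be a tag of the class $K=(\kappa,x,y)$, and let the gadget have class $(\kappa',x',y')$. If $e$ forbids row $x'$, then it misses the whole first half and $Z$. Otherwise, for $i\in L_1$, it misses $A_i$ exactly when it forbids column $y'+s_{\kappa',i}$.

If $y'\ne y$, this happens for at most one $i$, by (3). If $y'=y$, it happens for at most three $i$, unless $e=\beta_K$ and $\kappa'=\kappa$. In that exceptional case, $e$ misses the whole first half and $Z$.

The second half is symmetric. This proves the count and shows that a tag missing a whole half misses $Z$. Conversely, a tag missing $Z$ forbids row $x'$ or column $y'$, so it misses a whole half. ∎

### 3.3 A supermodular function

We give each gadget a linear model and then glue the models together. By Theorem 2.1, the final matroid cannot be linear for large $H$.

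Fix vectors $v_1,\dots,v_{12}\in\mathbb R^{10}$, any ten of which are independent. Let $V_J=\operatorname{span}\{v_i:i\in J\}$. Then

$$V_J\cap V_{J'}=V_{J\cap J'}\quad\text{whenever }|J\cup J'|\le10. \tag{5}$$

For a gadget $g$ and $S\subseteq\Lambda$, define

$$W_g(S)=\bigcap_{e\in\Lambda\setminus S}V_{\Delta_g(e)},\qquad h_g(S)=\dim W_g(S),$$

where the empty intersection is $\mathbb R^{10}$. We have $W_g(S\cap S')=W_g(S)\cap W_g(S')$ and $W_g(S\cup S')\supseteq W_g(S)+W_g(S')$. So $h_g$ is supermodular.

Within $g$, assign a subspace to each point by $V^{A_i}=V_{\{i\}}$ and $V^Z=V_{L_1}\cap V_{L_2}$. Since $\dim V^Z=2$, every point $P$ of $g$ satisfies $k_P=k_g\dim V^P$.

**Lemma 3.5.** *For a point $P$ of $g$, the space $V^P\cap W_g(S)$ equals $V^P$ if $P\subseteq S$, and is zero otherwise.*

*Proof.* Fix $e\in\Lambda$ and write $\Delta=\Delta_g(e)$. It suffices to show that $V^P\subseteq V_\Delta$ if $e\notin P$, and $V^P\cap V_\Delta=0$ if $e\in P$. We use Lemma 3.4.

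If $e\notin A_i$, then $i\in\Delta$. If $e\notin Z$, then $\Delta$ contains a half. This proves the first claim.

If $e\in A_i$, then $i\notin\Delta$ and $|\Delta|\le9$, so (5) applies. If $e\in Z$, then $\Delta$ has at most three indices in each half. Two applications of (5) give $V_\Delta\cap V_{L_1}\cap V_{L_2}=V_{\Delta\cap L_1}\cap V_{L_2}=0$. ∎

The next lemma makes the gluing possible. A set avoiding $\Theta_K$ sees at most one point of any gadget outside $K$, and none of that gadget's linear relations.

**Lemma 3.6.** *If $g\notin K$ and $S\cap\Theta_K=\emptyset$, then $k_gh_g(S)=\sum_{P\in g}k_P\mathbf 1[P\subseteq S]$.*

*Proof.* Let $K=(\kappa,x,y)$, and let $g$ have class $(\kappa',x',y')$. Abbreviate $\Delta_\alpha=\Delta_g(\alpha_K)$, and likewise $\Delta_\beta$ and $\Delta_\gamma$. Put

$$V^*=V_{\Delta_\alpha}\cap V_{\Delta_\beta}\cap V_{\Delta_\gamma}\supseteq W_g(S).$$

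We claim that either no point of $g$ avoids $\Theta_K$ and $V^*=0$, or exactly one point $P$ does and $V^*=V^P$. The statement then follows from Lemma 3.5.

**Case 1: $x'\ne x$ and $y'\ne y$.** Here $\alpha_K\in Z$, and $\Delta_\alpha$ has at most one index in each half. By (3), both $\Delta_\beta$ and $\Delta_\gamma$ have size at most seven. So (5) gives $V^*=V_{\Delta_\alpha\cap\Delta_\beta\cap\Delta_\gamma}$.

If $\Delta_\alpha$ meets $L_1$, then $y\in y'+\Xi$. By (3), this implies $y'\notin y+\Xi$, so $\Delta_\beta$ misses $L_2$. Hence $\Delta_\alpha\cap\Delta_\beta\cap\Delta_\gamma$ has at most one index, which proves the claim.

**Case 2: exactly one coordinate agrees.** By symmetry, assume $x'=x$ and $y'\ne y$. Then $\Delta_\alpha=L_1\subseteq\Delta_\gamma$, so $V^*=V_{L_1}\cap V_{\Delta_\beta}$.

The points of $g$ avoiding $\Theta_K$ are those among $Z,A_1,\dots,A_6$ that miss $\beta_K$. These seven points have distinct columns in $y'+\Xi$, so at most one misses $\beta_K$, by (3). If it is $Z$, then $\Delta_\beta=L_2$. If it is $A_i$, then $\Delta_\beta=\{i\}$. If there is none, then $\Delta_\beta=\emptyset$. Each alternative gives the claim.

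**Case 3: $(x',y')=(x,y)$.** Then $\kappa'\ne\kappa$, so the two classes use different offsets. Thus $\Delta_\alpha=L_1\cup L_2$, $\Delta_\beta=L_2$ and $\Delta_\gamma=L_1$. Only $Z$ avoids $\Theta_K$, and $V^*=V^Z$. ∎

Let $\varphi(S)=\prod_K|S\cap\Theta_K|$. Expanding the product writes $\varphi$ as a sum of functions of the form $\mathbf 1[R\subseteq S]$, so it is monotone and supermodular. It is also bounded by an absolute constant. Define

$$f(S)=\sum_Pk_P\mathbf 1[P\subseteq S]+\sum_g\Big(k_gh_g(S)+(\varphi(S)-1)\sum_{P\in g}k_P\mathbf 1[P\subseteq S]\Big).$$

Call a point *spare for $K$* if it avoids $\Theta_K$ but belongs to no gadget of $K$.

**Lemma 3.7.** *The function $f$ is nonnegative and supermodular, $\max f=O(2^H)$, and $f(P)\ge1$ for every point $P$. If $S\cap\Theta_K=\emptyset$, then*

$$f(S)=\sum_{g\in K}k_gh_g(S)+\sum_{P\text{ spare for }K}k_P\mathbf 1[P\subseteq S]. \tag{6}$$

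*Proof.* A point belongs to at most one gadget of $K$. Indeed, if it belongs to the gadgets of gates $w$ and $w'$, then $\tau_w\in Y_{w'}$, so $w=w'$ by (N2).

If $S\cap\Theta_K=\emptyset$, then $\varphi(S)=0$, and the gadgets outside $K$ contribute zero by Lemma 3.6. This gives (6). If $S$ meets every $\Theta_K$, then $\varphi(S)\ge1$, and all terms defining $f(S)$ are nonnegative. These two observations and Lemma 3.5 show that $f\ge0$ and $f(P)\ge1$. The bound on $\max f$ follows from (4).

Now consider sets $S,S'$. If $S\cup S'$ avoids some $\Theta_K$, the supermodular inequality follows from (6). Otherwise $\varphi(S\cup S')\ge1$, and it suffices to check the inequality for each term $(\varphi(\cdot)-1)\mathbf 1[P\subseteq\cdot\,]$:

- If $P$ lies in both $S$ and $S'$, use the supermodularity of $\varphi$.
- If $P$ lies in exactly one, use the monotonicity of $\varphi$.
- If $P$ lies in neither, use $\varphi(S\cup S')\ge1$. ∎

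### 3.4 The queries

*Proof of Proposition 3.2.* **The ground set.** Give each tag a block of $\max f$ elements. The token blocks consist of the following pairwise disjoint sets:

- For each gadget $g$, with gate $w$, put a set $D_g$ of $10k_g$ elements into the block of $\tau_w$.
- For each class $K$ and each point $P$ spare for $K$, put $k_P$ elements into the block of a token of $P$ outside $U_K:=\bigcup_{g\in K}\Pi_g$.
- Put a set $N$ of $2^{H-1}$ elements into the block of $\pi$.

The token in the second item exists by (N3). Indeed, if $K$ has type $\kappa$, then $P$ has a position that the gadgets of $K$ use for $w_i$, for some $0\le i\le4$. So its wire has color $\kappa_i$. Since $P$ is spare, this wire is not $w_i$ for any gate $w$ of type $\kappa$.

Let $E_0$ be the union of all blocks. By (4) and Lemma 3.7, $|E_0|=O(2^H)$. For every class $K$ and every $S\subseteq\Lambda$,

$$f(S)\le|\widehat S\setminus\widehat{U_K}|+\sum_{g\in K}k_gh_g(S). \tag{7}$$

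If $S$ meets $\Theta_K$, the first term alone is at least $\max f$. Otherwise, (7) follows from (6) and the elements assigned to spare points. Furthermore, every gadget satisfies

$$k_gh_g(S)\le|\widehat S\cap D_g|, \tag{8}$$

because $h_g\le10$, and $\Delta_g(\tau_w)=\emptyset$ forces $h_g(S)=0$ when $\tau_w\notin S$.

Inequalities (7) and (8) imply $f(S)\le|\widehat S|$. We may therefore take $\mathcal M_0=\mathcal M_f$ from Lemma 1.1.

**The queries and their answers.** Fix a gadget $g^*$ of the gate $w^*$. Let $K^*$ be its class and $A^*$ its point $A_1$. Then $\pi\in A^*$. The family $\mathcal Q_0$ consists of the following sets.

(a) For each class $K$, the set $I_K=\widehat{U_K}\setminus\bigcup_{g\in K}D_g$. It satisfies (2) by (7) and (8), so it is independent.

(b) For each class $K$ and disjoint sets $J,J'$ in the same half, with $1\le|J|,|J'|\le3$, the set $\widehat{U_K}$ minus the blocks of $\theta_{K,J}$ and $\theta_{K,J'}$. It is independent. If $S$ contains either tag, (2) is immediate. Otherwise $W_g(S)\subseteq V_J\cap V_{J'}=0$ for all $g\in K$, and (7) gives (2).

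(c) The set $I^*=\widehat{A^*}\setminus N$. It is independent. The tag $\theta_{K^*,\{1\}}$ is not in $A^*$, so (2) is immediate if $S$ contains it. Otherwise $W_{g^*}(S)\subseteq V_{\{1\}}$, and Lemma 3.5 gives

$$k_{g^*}h_{g^*}(S)=2^{H-1}\mathbf 1[A^*\subseteq S]\le|\widehat S\cap N|.$$

For every other $g\in K^*$, the set $D_g$ is disjoint from $\widehat{A^*}$ by (N2). So (7) and (8) give (2).

(d) For each point $P$ in layer $0$, the set $\widehat P$. It is dependent, since $f(P)\ge1$.

There are $O(1)$ queries of kinds (a)–(c). There are $O(\log H)$ queries of kind (d) by (N1), and only $O(1)$ of them meet $N$ by (N4).

**What the answers force.** Let $\nu$ be the nullity function of any matroid that agrees with $\mathcal M_0$ on $\mathcal Q_0$. We prove $\nu(\widehat P)\ge k_P$ for all points $P$ by induction on the layer. Layer $0$ is given by (d).

Consider a gadget $g\in K$ with $\nu(\widehat{A_i})\ge k_g$ for all $i$. For $J,J'$ as in (b), the set $A_J\cap A_{J'}$ lies in $U_K$ and misses both tags. So $\widehat{A_J}\cap\widehat{A_{J'}}$ is independent, and supermodularity gives

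$$\nu(\widehat{A_{J\cup J'}})\ge\nu(\widehat{A_J})+\nu(\widehat{A_{J'}}).$$

Applying this with sizes $1+1$, $2+1$ and $3+3$ shows that $\widehat{A_{L_1}}$ and $\widehat{A_{L_2}}$ each have nullity at least $6k_g$.

By (N2), $\widehat{\Pi_g}\setminus I_K=D_g$. Thus (1) gives $\nu(\widehat{\Pi_g})\le10k_g$. By Lemma 3.4 and supermodularity,

$$\nu(\widehat Z)\ge6k_g+6k_g-10k_g=k_Z.$$

This completes the induction. In particular, $\nu(\widehat{A^*})\ge2^{H-1}=|N|$. Since $\widehat{A^*}\setminus N$ is independent by (c), it spans $N$. ∎

### 3.5 Every rank and size

*Proof of Theorem 3.1.* Let $\mu=\min\{r,n-r\}$. If $\mu<16C_0$, then $n-r+1=O(n/r)$ and any matroid will do. Otherwise, apply Proposition 3.2 with the largest even $H$ such that $C_02^H\le\mu$. Then $|E_0|\le\mu$ and $|N|=\Omega(\mu)$.

Replace $\mathcal M_0$ by a matroid of maximum rank $r_0$ among those agreeing with it on $\mathcal Q_0$. Add $r-r_0$ coloops. Also add $n-r-(|E_0|-r_0)$ parallel copies of elements of $N$, distributed as evenly as possible; a copy of a loop is a loop. The resulting matroid $\mathcal M$ has $n$ elements and rank $r$.

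The copies are covered by $\ell=\lceil(n-r)/|N|\rceil=O(n/r)$ sets $N_1,\dots,N_\ell$, each obtained from $N$ by replacing some elements with one of their copies. Query the following sets:

- a basis $B$ of $\mathcal M$;
- all members of $\mathcal Q_0$;
- for each $j$, the images of the members of $\mathcal Q_0$ under the replacement $N\to N_j$.

Only $O(1)$ members change under each replacement. So there are $O(\log H+\ell)$ queries, as required.

Let $\mathcal M'$ agree with $\mathcal M$ on these queries. By maximality, $E_0$ has rank at most $r_0$ in $\mathcal M'$. Proposition 3.2, applied to the restriction to $(E_0\setminus N)\cup N_j$, shows that $E_0\setminus N$ spans $N_j$. Only $r-r_0$ other elements remain, so $\mathcal M'$ has rank at most $r$. Hence $B$ is a basis of $\mathcal M'$. ∎

## 4 Extensions and future work

### 4.1 Optimal consistency on every matroid

**Proposition 4.1.** *Every algorithm uses at least $c(\mathcal M)$ clean calls. Any algorithm can be modified to use exactly $c(\mathcal M)$ clean calls when $\mathcal M_d=\mathcal M$, and at most $c(\mathcal M_d)$ additional clean calls otherwise.*

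*Proof.* The clean calls of any algorithm form a certificate, which gives the lower bound. For the modification, read $\mathcal M_d$ using dirty calls and choose a minimum certificate for it. Send its members to the clean oracle. If all answers match, output the certified basis. Otherwise run the original algorithm. ∎

For example, let $\mathcal M_d$ come from Theorem 3.1 with $r=\lfloor n/2\rfloor$, and fall back on the greedy algorithm. This uses $O(\log\log n)$ clean calls if the dirty oracle is correct, and at most $n+O(\log\log n)$ in every case. Falling back on an algorithm of [6] instead preserves its error-dependent bound up to the same additive term.

### 4.2 A dirty basis is not enough

**Proposition 4.2.** *Let $\delta\ge4$, $n\ge\delta^2+3\delta$ and $r=n-\delta$. Consider a deterministic algorithm whose only information about $\mathcal M_d$ is a given basis. There are a matroid $\mathcal M=\mathcal M_d$ of rank $r$ on $n$ elements with $c(\mathcal M)=O(\log\log\delta)$, and a basis of it, on which the algorithm makes at least $\delta+1$ clean calls.*

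*Proof.* Run the algorithm on the uniform matroid of rank $r$, with any basis $B$. By Theorem 2.1, it makes at least $\delta+1$ calls. For $B$, and for each of the first $\delta$ queries that has size at most $r$, fix a $\delta$-element set disjoint from it. Choose a set $E_1$ of $2\delta$ elements avoiding all these fixed sets, and put $G=E\setminus E_1$.

By Theorem 3.1, there is a matroid $\mathcal M_1$ of rank $\delta$ on $E_1$ with a certificate $\mathcal Q_1$ of size $O(\log\log\delta)$. Add the elements of $G$ freely to the dual of $\mathcal M_1$, without increasing its rank, and let $\mathcal M$ be the dual of the result. Then $G$ is independent in $\mathcal M$, and $\mathcal M/G=\mathcal M_1$. So $G$ and the sets $Q\cup G$, for $Q\in\mathcal Q_1$, form a certificate for $\mathcal M$.

The complement of every $\delta$-element subset of $G$ is a basis of $\mathcal M$. Hence $B$ is a basis, and $\mathcal M$ agrees with the uniform matroid on the first $\delta$ queries. The algorithm therefore makes a further call. ∎

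### 4.3 Open questions

It would be interesting to know the smallest matroid with $c(\mathcal M)\le n-r$, and whether a paving matroid can have this property. We also leave open how close to $c(\mathcal M)$ an algorithm can get with only polynomially many dirty calls.

# Appendix

## A Lower bounds

**Theorem A.1.** *Every matroid satisfies $c(\mathcal M)\ge(n+1)/(r+1)$. If $n-r\ge2$, then also $c(\mathcal M)\ge\frac12\log\log(n-r)-1$.*

*Proof.* Let $\mathcal Q$ be a certificate with $q$ members, $m$ of which are dependent. As in Theorem 2.1, $q\ge m+1$.

**The first bound.** Choose a circuit in each dependent member, and let $U$ be their union. Then $|U|\le m(r+1)$. The direct sum of $\mathcal M|U$ and the free matroid on $E\setminus U$ agrees with $\mathcal M$ on $\mathcal Q$. Its nullity is at most $|U|$. Hence $n-r\le m(r+1)$, which proves the first bound.

**The second bound.** Group the elements into blocks according to the members of $\mathcal Q$ that contain them. There are $a\le2^q$ nonempty blocks, and every query is a union of blocks.

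We mark some blocks as *small*, starting with none. Let $z$ be the total size of the blocks marked so far. While some unmarked block has fewer than $(z+1)2^a$ elements, mark it. Each step multiplies $z+1$ by at most $2^{a+1}$. At the end, $z+1\le2^{a(a+1)}$, and every unmarked block has at least $(z+1)2^a$ elements.

Let $\nu$ be the nullity function of $\mathcal M$. For a set $S$ of blocks, define

$$f(S)=\begin{cases}\nu(\widehat S)&\text{if }\nu(\widehat S)\le z,\\(z+1)2^{|S|}&\text{otherwise.}\end{cases}$$

To check supermodularity, take incomparable $S,S'$. If $\nu(\widehat{S\cup S'})\le z$, the inequality is inherited from $\nu$. Otherwise

$$f(S\cup S')\ge(z+1)\big(2^{|S|}+2^{|S'|}\big)\ge f(S)+f(S').$$

Let $I$ be empty or an independent member of $\mathcal Q$. If $\widehat S\setminus I$ contains an unmarked block, then $|\widehat S\setminus I|\ge\max f$. Otherwise (1) gives $\nu(\widehat S)\le|\widehat S\setminus I|\le z$, so again $f(S)\le|\widehat S\setminus I|$. Moreover, $f(S)\ge1$ whenever $\widehat S$ is dependent.

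By Lemma 1.1, the matroid $\mathcal M_f$ exists and agrees with $\mathcal M$ on $\mathcal Q$. Therefore

$$n-r=\max f\le(z+1)2^a\le2^{a(a+2)}\le2^{4^{q+1}}.$$

Taking logarithms twice proves the second bound. ∎

## B Proofs omitted from Section 3

*Proof of Lemma 3.3.* Put $T=H/2$. We first build a narrow Boolean system that can emit signals at prescribed places and times. We then couple copies of it in two *sides*. A private token for a gate on one side is carried by the other side until it is needed, and disappears from the first side shortly afterwards.

**Step 1: Emitting signals.** Choose sets $F_0,\dots,F_T\subseteq\{m,\dots,2m-1\}$, none contained in the union of at most three others. Uniformly random sets fail with probability at most $(T+1)^4(15/16)^m$. So we can take $m=O(\log T)$.

For integers $t\ge0$ and $0\le j\le2m$ with $t+j\le T$, introduce Boolean *nodes* $q(t,j)$ and $\rho_a(t,j)$ for $a\in\mathbb Z_3$. If $j<m$, also introduce nodes $o_a(t,j)$, called *outlets of index $a$*. All these nodes have *time* $t$. A *run* is a truth assignment that satisfies, for $t\ge1$,

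$$\rho_a(t,j)=\rho_a(t-1,j),\qquad o_a(t,j)=q(t-1,j+1)\wedge\rho_a(t-1,j),$$

$$q(t,j)=\begin{cases}q(t-1,2m)&\text{if }j=2m,\\q(t-1,j+1)\wedge\rho_0(t-1,j)&\text{if }j\in F_{t+j},\\q(t-1,j+1)&\text{otherwise.}\end{cases}$$

Thus each node $v$ of positive time is the conjunction of two nodes $v',v''$ of the previous time, possibly equal. Each node is used in $O(1)$ conjunctions. There are $O(\min\{m,T-t+1\})$ nodes of time $t$.

*Claim 1. Given one, two or three outlets, there is a run in which they are true, at most nine outlets are true, and every true outlet has the same index as a given one.*

Let the given outlets be $o_{a_i}(t_i,j_i)$, and put $F=\bigcup_iF_{t_i+j_i}$. Assign values as follows:

- $\rho_a(t,j)$ is true if and only if $j\in F$ or $(a,j)$ is one of the pairs $(a_i,j_i)$.
- $q(t,j)$ is true if and only if $F_{t+j}\cap\{j,\dots,2m\}\subseteq F$.
- $o_a(t,j)$ is true if and only if $F_{t+j}\subseteq F$ and $(a,j)$ is one of the pairs $(a_i,j_i)$.

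Since $j_i<m$ and every $F_s$ lies in $\{m,\dots,2m-1\}$, these values satisfy the equations. By the choice of the sets, $F_{t+j}\subseteq F$ holds only if $t+j$ is one of the numbers $t_i+j_i$. This proves Claim 1.

For a node $v$ with coordinates $(t,j)$ and $t\ge1$, put $o_a[v]=o_a(t-1,\lfloor j/3\rfloor)$. This outlet exists, and each outlet is assigned to only $O(1)$ nodes.

**Step 2: Coupling six copies.** For every node $v$, *side* $\sigma\in\{0,1\}$ and *copy* $a\in\mathbb Z_3$, introduce a variable $z_{\sigma,a}(v)$. If $v$ has positive time, impose

$$z_{\sigma,a}(v)=\big(z_{\sigma,a}(v')\wedge z_{\sigma,a+1}(v'')\big)\ \vee\ \bigwedge_{b\in\mathbb Z_3}z_{1-\sigma,b}(o_a[v]). \tag{9}$$

This equation belongs to side $\sigma$, and the five variables on its right are its *arguments*. Each variable is an argument of $O(1)$ equations. The values at time $0$ determine a unique solution of the system.

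*Claim 2. For every equation, there is a solution in which its five arguments are true and only $O(1)$ equations of its side have a true argument.*

Consider the equation of $z_{\sigma,a}(v)$. Apply Claim 1 to $o_a[v]$ and, if $v$ has time at least $2$, also to $o_a[v']$ and $o_{a+1}[v'']$. At time $0$, give all three copies on side $1-\sigma$ the values of this run. Make side $\sigma$ false at time $0$, with one exception: if $v$ has time $1$, make $z_{\sigma,a}(v')$ and $z_{\sigma,a+1}(v'')$ true.

By induction on time, copy $a+2$ on side $\sigma$ stays false, and all three copies on side $1-\sigma$ follow the run. Indeed, for copy $a+2$ on side $\sigma$, the first term of (9) contains a variable of that same copy. The second term is false because no outlet of index $a+2$ is true in the run. On side $1-\sigma$, the second term contains a variable of the false copy, and the first term reproduces the run.

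It follows from the choice of outlets that all five arguments of the given equation are true.

Call a variable on side $\sigma$ a *seed* if it is true and has time $0$, or if the second term of its equation is true. There are $O(1)$ seeds, since at most nine outlets are true in the run. Every true variable in copy $a+1$ is a seed, because the first term of its equation involves copy $a+2$. Every true variable in copy $a$ is a seed or has a true argument in copy $a+1$ on side $\sigma$.

Thus only $O(1)$ variables on side $\sigma$ are true. All other arguments of equations of side $\sigma$ are outlet variables on side $1-\sigma$, and at most $27$ of these are true. This proves Claim 2.

**Step 3: The network.** Make each variable of time $t$ a wire in layer $2t$. Write the right side of (9) as $(p\wedge p')\vee(e_0\wedge e_1\wedge e_2)$, and implement it by four gates:

$$u=p\wedge p',\qquad u'=e_0\wedge e_1,\qquad u''=e_2\wedge e_2,\qquad z_{\sigma,a}(v)=(u\vee u')\wedge(u\vee u'').$$

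The first three lie in layer $2t-1$. A conjunction $p\wedge p'$ is a gate with inputs $(p,p,p',p')$. All four gates belong to side $\sigma$.

Let $\Omega$ be the set of all solutions of (9), and let each wire carry the solutions in which it is true. This is a network of depth $H$ satisfying (N1).

For a gate $w$, let $\tau_w$ be the solution that Claim 2 gives for its equation. Then $\tau_w\in\bigcap_{i=0}^4X_{w_i}$. Moreover, $\tau_w\in Y_{w'}$ for only $O(1)$ gates $w'$ on the same side, since this requires a true argument in the equation of $w'$.

For (N4), take the run in which only the nodes $\rho_0(t,0)$ are true. Put it in all three copies on side $0$, and make side $1$ false. This is a solution $\pi$ with exactly three true wires in layer $0$. It makes the first input of $w^*=z_{0,0}(\rho_0(T,0))$ true.

**Step 4: The coloring.** Say that $w_0,\dots,w_4$ are the wires *at* the gate $w$. Whenever gates $w,w'$ belong to the same side and $\tau_w\in Y_{w'}$, draw an arc from every wire at $w$ to every different wire at $w'$. We include the case $w=w'$.

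Each wire is at $O(1)$ gates, so all out-degrees are bounded by an absolute constant $d$. Every subgraph of the underlying graph then has a vertex of degree at most $2d$. Hence the graph has a proper coloring with $2d+1$ colors.

Refine this coloring so that the color of a wire records its own side, if it is a gate, and the set of sides of the gates it is at. This gives $\chi$ with a constant number $C$ of colors. Gates of the same type now belong to the same side.

For (N2), suppose distinct gates $w,w'$ have the same type and $\tau_w\in Y_{w'}$. Then an arc joins the equally colored wires $w$ and $w'$, a contradiction.

For (N3), let $\sigma$ be the side of the gates of type $\kappa$. Since $u$ has color $\kappa_i$, it is at some gate $w$ of side $\sigma$, and so $\tau_w\in X_u$. Suppose $\tau_w\in Y_{w'}$ for a gate $w'$ of type $\kappa$. By assumption $u\ne w'_i$, so an arc joins $u$ and $w'_i$. Both have color $\kappa_i$, a contradiction. Thus $\tau_w$ is the required token. ∎
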